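# Riemannian Langevin Dynamics under a Lower Ricci Bound: The Sharp Strong Order of the Geometric Euler–Maruyama Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric Euler–Maruyama (GEM) scheme simulates a diffusion on a manifold by following random geodesics. Its known pathwise error bounds require control of the full curvature tensor or of an embedding. We prove that a lower bound on the Ricci curvature suffices. On every complete manifold with such a bound, for every Lipschitz drift and every starting point, GEM has a Markovian coupling with the diffusion whose maximal error is $O(h^{1/2-\varepsilon})$ in all $L^p$. The manifold enters the constant only through its dimension, the Ricci bound and the volume of one unit ball. The exponent $1/2$ is optimal over all couplings, already on a single convex surface in $\mathbb R^3$. As a consequence, the Bakry–Émery condition and a Lipschitz gradient yield a Wasserstein guarantee for sampling with no further curvature assumption.

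## 1 Introduction

Samplers and generative models on a Riemannian manifold $\mathcal M$ are built on the equation
$$
\mathrm dX_t=V(X_t)\,\mathrm dt+\mathrm dB^{\mathcal M}_t,\qquad X_0=o,\quad t\in[0,T],\tag{1}
$$
whose generator is $\mathcal L=\frac12\Delta+V$. The choice $V=-\frac12\nabla\phi$ gives Riemannian Langevin dynamics (RLD), with target $\mu_\phi\propto e^{-\phi}$. With $h=T/N$ and $t_k=kh$, the GEM scheme is
$$
X^h_0=o,\qquad X^h_{k+1}=\exp_{X^h_k}\big(hV(X^h_k)+\sqrt h\,\xi_k\big),\tag{2}
$$
where, given the past, $\xi_k$ is a standard Gaussian vector in the tangent space.

Zhan and Sugiyama (2026) proved that GEM has strong order $1/2$ on well-embedded submanifolds of $\mathbb R^n$ whose second fundamental form is bounded together with its derivative. They left open the use of intrinsic hypotheses and the improvement of their constant $\exp(T^p)$.

The two halves of their sampling bound use very different geometry. The mixing error involves only Ricci curvature, while the discretization error needs a uniform third-order expansion of the exponential map. There is good reason to expect this difference to be real. Geodesics separate at a rate governed by sectional curvature, which a lower Ricci bound leaves free. One step of (2) may cross the cut locus, and its error may be as large as its length $\sqrt h$. We show that Ricci curvature nevertheless controls the whole trajectory.

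**Our results.** We begin with informal statements.

**Theorem 1** ($p$-strong convergence of GEM, see Theorem 4). *Let $\mathcal M$ be complete with Ricci curvature bounded below, and let $V$ be Lipschitz. Then (1) and (2) can be coupled so that, for all $p<\infty$ and $\varepsilon>0$,*
$$
\mathbb E\Big[\max_{0\le k\le N}d(X^h_k,X_{t_k})^p\Big]^{1/p}\lesssim h^{1/2-\varepsilon}.
$$

**Theorem 2** (optimality, see Theorem 6). *There is a complete surface of nonnegative curvature on which no coupling achieves an order larger than $1/2$, even for $V=0$ and $p=1$.*

**Theorem 3** ($p$-Wasserstein convergence of RLD, see Theorem 11). *Suppose that $\nabla^2\phi$ is bounded and $\mathrm{Ric}+\nabla^2\phi\ge\lambda g$ with $\lambda>0$. Then the law $\hat\mu_N$ of $X^h_N$ satisfies $\mathcal W_p(\mu_\phi,\hat\mu_N)\lesssim e^{-\lambda T/2}+h^{1/2-\varepsilon}$, uniformly for $T\le 1/h$.*

**Technical overview.** We count the incorrect steps instead of expanding each step. Comparison geometry shows that a GEM step can be made *equal* to an exact transition of (1), except with a probability given by the volume missing from a small ball. A Cramér–Rao argument shows that this deficit has average $O(h^{1-\varepsilon})$. Liouville's theorem then prevents the scheme from lingering where the deficit is large. Hence only $h^{-\varepsilon}$ of the $N$ steps are incorrect, and each of them costs about $\sqrt h$.

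**Contributions.**

(i) We determine the strong order of GEM in the class of complete manifolds with Ricci curvature bounded below. No bound on the sectional curvature, the injectivity radius or the size of the drift is assumed, and the manifold may collapse at infinity.

(ii) Under the Bakry–Émery condition, we obtain a constant that is independent of the horizon for $T\le 1/h$.

(iii) We develop an error analysis that uses no Taylor expansion of the exponential map.

Section 2 discusses earlier work and Section 3 collects the results we quote. Section 4 treats strong convergence, Section 5 treats sampling, and Section 6 concludes. The supporting proofs are in the appendices.

## 2 Related Works

**Numerical solutions of manifold SDEs.** Geodesic random walks converge in law by Jørgensen (1975). Kuwada (2012) proved this under Ricci-type lower bounds, without a rate. Cheng et al. (2022) constructed an intrinsic coupling with error $\tilde O(h^{1/2})$ and derived long-time sampling bounds. Their constants depend on a bound for the full curvature tensor. Bharath et al. (2025) obtained weak order one on compact manifolds. The freedom to choose the coupling in a pathwise estimate was exploited by Cruzeiro et al. (2004) and Alfonsi et al. (2014). We know of no earlier pathwise rate under a lower Ricci bound alone.

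**Volumes of small balls.** Kapovitch et al. (2021) connected the geodesic flow with the average deviation of the volume of $r$-balls from its Euclidean value. Bruè et al. (2023) bounded the relative deviation by $O(r)$, uniformly over noncollapsed spaces with a lower Ricci bound, and showed that it is $o(r)$ on each such space without boundary. We need the uniform order $r^{2-\varepsilon}$. The limit $r\to0$ leads to integrals of scalar curvature, which are studied in Xu (2026) and in arXiv:2612.27162. Our application requires an estimate at a fixed positive radius.

**Heat kernel methods.** The relation between Nash entropy and Fisher information in the base point appears in Bamler (2020), Chow and Koirala (2026), Ge (2026) and Koirala (2026). We combine it with the harmonic charts of Cheeger et al. (2021). Our covering lemma is the quantitative stratification argument of Cheeger and Naber (2013), with its dependence on the volume made explicit.

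## 3 Preliminaries

Throughout, $\mathcal M$ is a smooth, connected, complete Riemannian manifold without boundary, of dimension $m\ge2$, with $\mathrm{Ric}\ge-Kg$ and $K\ge0$. We write $|A|$ for volume and $\operatorname{avg}_A$ for the average over $A$. We set
$$
w(x)=1+|B(x,1)|^{-1}.
$$
Unless stated otherwise, the positive constants $c,C$ depend only on $m$, $K$, the Lipschitz constant $L$ of $V$, and a parameter $\varepsilon\in(0,1)$.

### 3.1 Comparison Geometry and Heat Kernels

**Volume and distance.** Let $\vartheta(x,r)$ be $|B(x,r)|$ divided by the volume of an $r$-ball in the space form with Ricci curvature $-K$. By Bishop–Gromov, $\vartheta(x,\cdot)$ is nonincreasing and tends to $1$ at $0$. It follows that $|B(x,R)|\le C(R/r)^me^{CR}|B(x,r)|$ for $r\le R$, and that
$$
c\,r^m/w(x)\le|B(x,r)|\le Cr^m\quad(r\le2),\qquad w(y)\le Ce^{Cd(x,y)}w(x).\tag{3}
$$
Before the cut locus, the Jacobian of $\exp_x$ at $u$ is at most $e^{K|u|^2/6}$. In the barrier sense, $\frac12\Delta d(x,\cdot)^2\le m+\frac K3d(x,\cdot)^2$.

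**Heat kernel.** Let $P_t=e^{t\Delta/2}$, with kernel $p_t$. The Laplacian bound gives
$$
\int d(x,y)^2p_t(x,y)\,\mathrm dy\le mt+Ct^2\qquad(t\le1).\tag{4}
$$
For $t\le4$, the Gaussian bounds of Li and Yau (1986) and Sturm (1992) give
$$
\frac{c\,e^{-d(x,y)^2/t}}{|B(x,\sqrt t)|}\le p_t(x,y)\le\frac{C\,e^{-d(x,y)^2/(3t)}}{|B(x,\sqrt t)|}.\tag{5}
$$
Summing the upper bound over a maximal $\sqrt t/2$-separated set, we obtain for $f\ge0$
$$
P_tf(x)\le C\sup_{z\in\mathcal M}\ e^{-d(x,z)^2/(8t)}\operatorname{avg}_{B(z,\sqrt t/2)}f.\tag{6}
$$
The reverse Poincaré inequality (Bakry et al., 2014, Section 4.7) states that, for $f\in C_c^\infty$,
$$
P_t(f^2)-(P_tf)^2\ge te^{-Kt}|\nabla P_tf|^2.\tag{7}
$$

**Parallel coupling.** Let $P^V_t$ and $p^V_t$ be the transition kernel and density of (1). Suppose that, for some $\kappa\in\mathbb R$,
$$
\tfrac12\mathrm{Ric}(u,u)-\langle\nabla_uV,u\rangle\ge-\kappa|u|^2\qquad(u\in T\mathcal M).\tag{8}
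$$
Then $P^V_t(x,\cdot)$ and $P^V_t(y,\cdot)$ have a coupling under which the distance is almost surely at most $e^{\kappa t}d(x,y)$ (Wang, 2014, Section 2.3).

### 3.2 Structure Theory

**Limit spaces.** Let $Y$ be a pointed measured Gromov–Hausdorff limit of complete $m$-manifolds with $\mathrm{Ric}\ge-K_ig$, where $K_i\to0$ and the volumes are renormalized. We use the following results of Colding (1997) and Cheeger and Colding (1996, 1997).

* **(S1)** $Y=\mathbb R^k\times Y'$, where $Y'$ contains no line. The limit measure is the product of Lebesgue measure and a measure on $Y'$.
* **(S2)** If $y_i\to y$ and $\vartheta(y_i,r)/\vartheta(y_i,r')\to1$ for all $r,r'>0$, then $Y$ is a metric cone with vertex $y$. No lower volume bound is needed; see also De Philippis and Gigli (2016).
* **(S3)** If $Y$ has Hausdorff dimension larger than $m-1$, then the sequence is noncollapsed. In that case the volumes of balls converge to $m$-dimensional Hausdorff measure, and every tangent cone of $Y$ that splits off $\mathbb R^{m-1}$ is $\mathbb R^m$.

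**Harmonic charts.** A ball of almost maximal volume is close to a Euclidean ball (Colding, 1997). The canonical Reifenberg theorem (Cheeger et al., 2021, Section 7) and the cutoff functions of Cheeger and Colding (1996) then give the following statement.

* **(S4)** For each $\alpha>0$ there are $\eta,r_*\in(0,1/2)$, depending only on $m,K,\alpha$, with this property. Let $r\le r_*$ and $\vartheta(z,r)>1-\eta$, and rescale the metric so that $r=8$. Then there is a harmonic map $u:B(z,1)\to\mathbb R^m$ with $u(z)=0$ and
$$
\tfrac12d(x,y)^{1+\alpha}\le|u(x)-u(y)|\le2d(x,y).
$$
There is also $\chi\in C_c^\infty(B(z,1))$ with $\chi=1$ on $B(z,1/2)$ and $|\chi|+|\nabla\chi|+|\Delta\chi|\le C$.

## 4 $p$-Strong Convergence of GEM

### 4.1 Main Results

**Assumption I.** $\mathcal M$ is complete and $\mathrm{Ric}\ge-Kg$.

**Assumption II.** $V$ is smooth and $\sup_x\|\nabla V(x)\|_{\mathrm{op}}\le L$.

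Under these assumptions, (8) holds with $\kappa=K/2+L$.

**Theorem 4.** *Let Assumptions I and II hold, let $o\in\mathcal M$, and let $h=T/N\le1$. There is a coupling of (1) and (2), under which $(X^h_k,X_{t_k})_k$ is a Markov chain, such that for all $1\le p<\infty$ and $\varepsilon>0$,*
$$
\mathbb E\Big[\max_{0\le k\le N}d(X^h_k,X_{t_k})^p\Big]^{1/p}\le C\,w(o)^C\,h^{1/2-\varepsilon}.
$$
*(a) The constant $C$ depends only on $m,K,L,|V(o)|,p,\varepsilon$ and $T$.*

*(b) If (8) holds with some $\kappa<0$ and $T\le1/h$, the coupling can be chosen so that $C$ depends on $\kappa$ instead of $T$.*

**Remark 5.** A bounded second fundamental form gives a lower Ricci bound, so all manifolds and drifts in the main theorems of Zhan and Sugiyama (2026) are covered. They drive both processes by a projected ambient Brownian motion. An abstract manifold has no such preferred noise, so the coupling is part of our statement. Theorem 4 makes no claim about their particular coupling.

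The next result, proved in Appendix D, shows that the exponent cannot be raised.

**Theorem 6.** *There is a smooth, convex, $1$-Lipschitz function on $\mathbb R^2$ whose graph $\mathcal M\subset\mathbb R^3$ has the following property. For $V=0$, $T=1$, some $o\in\mathcal M$ and infinitely many $N$, every coupling of (1) and (2) satisfies*
$$
\mathbb E\Big[\max_{0\le k\le N}d(X^h_k,X_{t_k})\Big]\ge\frac{h^{1/2}}{\log^4(1/h)}.
$$

### 4.2 Ideas for Proving Theorem 4

Let $Q$ be the transition kernel of (2). Given $(X^h_k,X_{t_k})=(x,y)$, we construct the next pair through an auxiliary point $Z_{k+1}$.

(i) The pair $(X^h_{k+1},Z_{k+1})$ is a maximal coupling of $Q(x,\cdot)$ and $P^V_h(x,\cdot)$.

(ii) The pair $(Z_{k+1},X_{t_{k+1}})$ is a parallel coupling of $P^V_h(x,\cdot)$ and $P^V_h(y,\cdot)$.

We choose these couplings measurably and glue them along $Z_{k+1}$. The vector $\xi_k$ and the diffusion path on $[t_k,t_{k+1}]$ are drawn from their conditional laws. With $D_k=d(X^h_k,X_{t_k})$ and $e_k=d(X^h_{k+1},Z_{k+1})$, we have
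$$
D_{k+1}\le e^{\kappa h}D_k+e_k.\tag{9}
$$

**Main ideas.** In (9), errors are propagated by the diffusion, so the instability of the geodesic flow plays no role. Call step $k$ *incorrect* if $e_k>0$. Section 4.3 bounds the probability of an incorrect step by a volume deficit. Section 4.4 bounds the sum of these deficits along the scheme.

### 4.3 Comparison of One Step

Let $\Phi_t$ be the flow of $V$. It is complete and satisfies $\|\mathrm d\Phi_t\|_{\mathrm{op}}\le e^{L|t|}$. Put $b=2L+K/3$. The two lemmas of this subsection are proved in Appendix A.

**Lemma 7.** *The diffusion (1) does not explode. For all $x,y\in\mathcal M$, $t>0$ and $u\in T_x\mathcal M$:*

*(i)* $p^V_t(x,y)\ge(2\pi t)^{-m/2}\exp\big(-\frac12(t^{-1}+b)\,d(x,\Phi_{-t}y)^2-\frac12bmt\big)$;

*(ii)* $\int\exp\big(e^{-bt-1}d(z,\Phi_tx)^2/(2t)\big)P^V_t(x,\mathrm dz)\le e^{m/2}$;

*(iii)* $d(x,\Phi_{-t}(\exp_xu))\le e^{Lt}\big(|u-tV(x)|+tL|u|\big)$.

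Let $\gamma_t(u)=(2\pi t)^{-m/2}e^{-|u|^2/(2t)}$. If $u$ lies before the cut locus of $x$, let $J(x,u)$ be $e^{-K|u|^2/6}$ times the Jacobian of $\exp_x$ at $u$. Otherwise let $J(x,u)=0$. Then $0\le J\le1$. We define the *volume deficit*
$$
\delta_t(x)=\int_{T_x\mathcal M}(1-J(x,u))\gamma_t(u)\,\mathrm du
=1-\int_{\mathcal M}(2\pi t)^{-m/2}e^{-(\frac1{2t}+\frac K6)d(x,y)^2}\mathrm dy\in[0,1).\tag{10}
$$

**Lemma 8.** *Let $h\le1/(2+K)$ and $\Omega=\{x:\sqrt h\,|V(x)|\le1\}$. Then:*

*(i)* $\|Q(x,\cdot)-P^V_h(x,\cdot)\|_{\mathrm{TV}}\le C(\delta_{2h}(x)+h)$ *for $x\in\Omega$;*

*(ii)* $Q(x,\cdot)\ge c\,w(x)^{-1}P_{h/6}(x,\cdot)$ *for $x\in\Omega$;*

*(iii)* $\int_\Omega Qf\le(1+Ch)\int_{\mathcal M}f$ *for every Borel function $f\ge0$.*

### 4.4 The Volume Deficit along the Scheme

The deficit is not uniformly small: it is of order one near the tip of a smoothed cone. It is, however, small on average at every scale. The proof is in Appendix B.

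**Proposition 9.** *For all $x\in\mathcal M$, $0<R\le1$ and $s>0$,*
$$
\operatorname{avg}_{B(x,R)}\delta_s\le C\,w(x)^C\,(s/R^2)^{1-\varepsilon}.
$$

The density of a GEM step can be unbounded, so Proposition 9 cannot simply be integrated along the scheme. The next lemma, proved in Appendix C, makes this passage by an $L^2$ argument.

**Lemma 10.** *Let $h\le1/(2+K)$, $R\ge1$, $B=B(o,R)$ and $W=\sup_{B(o,R+2)}w$. Suppose that $B(o,R+1)\subset\Omega$. There is $\beta\ge h^{2\varepsilon}/(C_1W^{C_1})$, where $C_1=C_1(m,K,L,\varepsilon)\ge1$, such that for all $x\in B$ and all integers $n\le2/h$ and $A\ge1$,*
$$
\mathbb P_x\Big(X^h_0,\dots,X^h_n\in B,\ \sum_{k<n}\delta_{2h}(X^h_k)\ge2A\Big)\le C\big(W|B|h^{-m/2}\big)^{1/2}e^{-\beta A}.
$$
*Here $\mathbb P_x$ is the law of the scheme started at $x$.*

### 4.5 Proof of Theorem 4

In this proof, constants may also depend on $|V(o)|$ and $p$, and on $T$ in case (a) or $\kappa$ in case (b). In both cases $N\le Ch^{-2}$. It suffices to prove the bound with exponent $1/2-5\varepsilon$ for $\varepsilon\le1/20$.

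**Step 1. Tails of the diffusion.** We claim that
$$
\mathbb P(d(o,X_t)\ge r)\le Ce^{-cr^2}\qquad(t\le T).\tag{11}
$$
In case (a), this follows from Lemma 7(ii) and $d(o,\Phi_to)\le te^{Lt}|V(o)|$. In case (b), let $\mu_t$ be the law of $X_t$. Parallel coupling gives $\mathcal W_q(\mu_{i+s},\mu_i)\le e^{\kappa i}\mathcal W_q(\mu_s,\mu_0)$. By case (a), $\mathcal W_q(\mu_s,\mu_0)\le C\sqrt q$ for $s\le1$. Summing over integers $i$ gives
$$
\|d(o,X_t)\|_{L^q}=\mathcal W_q(\mu_t,\mu_0)\le C\sqrt q\qquad(t\ge0,\ q\ge1),\tag{12}
$$
which implies (11).

**Step 2. A crude bound.** Compare both $X^h_{k+1}$ and $Z_{k+1}$ with $\Phi_h(X^h_k)$. Parts (ii) and (iii) of Lemma 7 give
$$
e_k\le\sqrt h\,\zeta_k+Ch^2|V(X^h_k)|,\tag{13}
$$
where $\zeta_k=C|\xi_k|+h^{-1/2}d(Z_{k+1},\Phi_hX^h_k)$ satisfies $\|\zeta_k\|_{L^q}\le C_q$ for every $q$. Since $|V(X^h_k)|\le|V(o)|+Ld(o,X_{t_k})+LD_k$, inequality (9) yields
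$$
D_{k+1}\le(e^{\kappa h}+Ch^2)D_k+\sqrt h\,\zeta_k+Ch^2(1+d(o,X_{t_k})).
$$
In both cases, the powers $(e^{\kappa h}+Ch^2)^k$ are bounded for $k\le N$. Hence
$$
\big\|\max_{k\le N}D_k\big\|_{L^{2p}}\le Ch^{-2}.\tag{14}
$$
This proves the theorem whenever $h^{-1}\le Cw(o)^C$. We may therefore assume that $h$ is smaller than a constant of our choice and that $w(o)\le h^{-\varepsilon/(2C_1)}$.

**Step 3. Exceptional events.** Take $R=(\log(1/h))^{2/3}$ and $A=\lceil h^{-4\varepsilon}\rceil$ in Lemma 10. We have $W\le Ce^{CR}w(o)$ and $|B|\le Ce^{CR}$. Thus, for small $h$,
$$
B(o,R+1)\subset\Omega,\qquad\beta\ge h^{3\varepsilon},\qquad W|B|\le h^{-1}.
$$
Let $\pi_k$ be the conditional probability, given the past, that step $k$ is incorrect. Each of the following events has probability at most $C_qh^q$, for every $q$.

1. $X_{t_k}\notin B(o,R-1)$ for some $k\le N$.
2. $\zeta_k>h^{-\varepsilon}$ for some $k<N$.
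3. For some $i<i'\le N$ with $i'-i\le2/h$, the points $X^h_i,\dots,X^h_{i'}$ lie in $B$ and $\sum_{i\le k<i'}\delta_{2h}(X^h_k)\ge2A$.
4. For some $i<i'\le N$, we have $\sum_{i\le k<i'}(\mathbf 1_{e_k>0}-2\pi_k)\ge A$.

For the first three events, use a union bound together with (11), the moments of $\zeta_k$, and Lemma 10, respectively. For the fourth, the exponential of the sum is a supermartingale in $i'$, because $1+(e-1)\pi_k\le e^{2\pi_k}$. Its probability is therefore at most $N^2e^{-A}$.

**Step 4. Final bound.** We work outside these four events. Suppose that $X^h_0,\dots,X^h_k\in B$ for some $k<N$. By Lemma 8(i), any $\lceil1/h\rceil$ or fewer consecutive indices in $\{0,\dots,k\}$ contain at most $CA$ incorrect steps. By (13), each of them has $e_i\le Ch^{1/2-\varepsilon}$. Grouping the indices into such windows, (9) gives
$$
D_{k+1}\le\sum_{i\le k}e^{\kappa(k-i)h}e_i\le Ch^{1/2-5\varepsilon}<1.
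$$
Here we used that there are at most $T+1$ windows in case (a), and that their weights form a convergent geometric series in case (b). It follows that $X^h_{k+1}\in B$.

By induction, $\max_kD_k\le Ch^{1/2-5\varepsilon}$ outside the exceptional events. By (14) and the Cauchy–Schwarz inequality, those events contribute at most $Ch$ to the $L^p$ norm. ∎

## 5 $p$-Wasserstein Convergence of RLD

Let $\mathcal M$ be complete, and let $\phi$ be smooth with
$$
\|\nabla^2\phi\|_{\mathrm{op}}\le2L,\qquad\mathrm{Ric}+\nabla^2\phi\ge\lambda g,\quad\lambda>0.\tag{15}
$$
In $\mathbb R^m$, these are the usual conditions of smoothness and strong convexity. The measure $e^{-\phi}\,\mathrm{dvol}$ is finite and has all moments (Villani, 2009, Chapter 18). Its normalization $\mu_\phi$ is invariant for (1) with $V=-\frac12\nabla\phi$.

**Mixing error.** Condition (8) holds with $\kappa=-\lambda/2$. Hence $\mathcal W_p(\mu_\phi,\mu_T)\le e^{-\lambda T/2}\mathcal W_p(\mu_\phi,\mu_0)$. Letting $t\to\infty$ in (12) gives $\mathcal W_p(\mu_\phi,\mu_0)\le C$.

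**Discretization error.** The conditions (15) imply $\mathrm{Ric}\ge-2Lg$. Thus Assumptions I and II hold automatically, and Theorem 4(b) bounds $\mathcal W_p(\mu_T,\hat\mu_N)$.

The triangle inequality now gives the following result.

**Theorem 11.** *Assume (15), and let $1\le p<\infty$ and $\varepsilon>0$. For $h\le1$ and $T=Nh\le1/h$,*
$$
\mathcal W_p(\mu_\phi,\hat\mu_N)\le Ce^{-\lambda T/2}+C\,w(o)^Ch^{1/2-\varepsilon},
$$
*where $C$ depends only on $m,L,\lambda,|\nabla\phi(o)|,p$ and $\varepsilon$.*

Taking $T\approx\lambda^{-1}\log(1/h)$, we see that accuracy $\eta$ is reached in $\eta^{-2-o(1)}$ steps, for every $p$.

## 6 Conclusion

A lower Ricci bound controls the pathwise error of GEM, and the critical exponent in this class is $1/2$. Large sectional curvature can spoil individual steps, but the regions where it does so are small and rarely visited. For sampling, the Bakry–Émery condition and a bounded Hessian control both sources of error.

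**Limitations and Future Works.** (i) We do not know whether the factor $h^{-\varepsilon}$ can be removed. (ii) The dependence on $m$ comes from compactness arguments and is not explicit. (iii) The constant is polynomial in $1/|B(o,1)|$, and we do not know whether any dependence on this volume is necessary. (iv) The one-step comparison uses Gaussian noise and the exact exponential map, so retractions and other noise laws need a different argument.

## Appendix A. One-Step Estimates

### A.1 Proof of Lemma 7

Let $z_s$ be an integral curve of $V$, and let $\rho(s,\cdot)=\frac12d(\cdot,z_s)^2$. The first variation formula gives $(\partial_s+V)\rho\le2L\rho$. Together with the Laplacian comparison, this yields
$$
(\partial_s+\mathcal L)\rho\le\tfrac m2+b\rho,\qquad|\nabla\rho|^2=2\rho.\tag{A.1}
$$

At the cut locus, (A.1) holds in the barrier sense by Calabi's argument. To see this at $(s_0,y)$, take a short initial piece $\sigma$ of a minimal geodesic from $z_{s_0}$ to $y$, with endpoint $y'$. Then $d(\cdot,\Phi_{s-s_0}y')+\operatorname{length}(\Phi_{s-s_0}\circ\sigma)$ is a smooth upper barrier for the distance. The maximum principle therefore applies below.

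*Part (i).* This is the argument of Cheeger and Yau (1981) with a moving centre. Let $\rho=\frac12d(\cdot,\Phi_{-t}y)^2$ and $\psi=t^{-1}+b$, and set $q(t,\cdot)=(2\pi t)^{-m/2}e^{-\psi\rho-bmt/2}$. Applying (A.1) with $s=-t$ gives
$$
\frac{(\partial_t-\mathcal L)q}{q}\le-\frac{m\psi}2+\frac\rho{t^2}+\psi\Big(\frac m2+b\rho\Big)-\psi^2\rho=-\frac{b\rho}t\le0.
$$
Since $q$ vanishes at spatial infinity, the maximum principle gives $q(t+\tau,x)\le P^V_t[q(\tau,\cdot)](x)$ for $\tau>0$. As $\tau\to0$, the function $q(\tau,\cdot)$ is an approximate identity near $y$ and tends to zero uniformly away from $y$. The right side therefore tends to $p^V_t(x,y)$.

*Part (ii).* Take $z_s=\Phi_sx$ and $\psi(s)=t^{-1}e^{-(b+1/t)s}$, and set $F=\exp(\psi\rho-ms/(2t))$. For $0\le s\le t$,
$$
\frac{(\partial_s+\mathcal L)F}F\le\big(\psi-t^{-1}\big)\Big(\psi\rho+\frac m2\Big)\le0.
$$
Hence, for the diffusion started at $x$ and stopped on leaving a smooth bounded domain, the expectation of $F$ is at most $F(0,x)=1$. Since $F\to\infty$ at spatial infinity, there is no explosion. Fatou's lemma gives (ii).

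*Part (iii).* Let $\sigma(s)=\exp_x(su)$ for $s\in[0,1]$. Since $\dot\sigma$ is parallel,
$$
|\dot\sigma(s)-tV(\sigma(s))|\le|u-tV(x)|+tL|u|.\tag{A.2}
$$
The curve $s\mapsto\Phi_{-st}(\sigma(s))$ joins the two points in (iii). Its velocity is $\mathrm d\Phi_{-st}(\dot\sigma-tV(\sigma))$, so (A.2) bounds its length. ∎

### A.2 Proof of Lemma 8

For $x\in\Omega$, write $u=hV(x)+\sqrt h\,\xi$. Then $|u|\le\sqrt h(1+|\xi|)$.

*Part (i).* Parts (i) and (iii) of Lemma 7 give
$$
p^V_h(x,\exp_xu)\ge\gamma_h(u-hV(x))\,e^{-Ch(1+|\xi|^2)}.
$$
Let $\nu$ be the image under $\exp_x$ of the measure
$$
J(x,u)\,e^{-Ch(1+|\xi|^2)}\,\gamma_h(u-hV(x))\,\mathrm du.
$$
Since $J\le1$, we have $\nu\le Q(x,\cdot)$. By the change of variables before the cut locus, we also have $\nu\le P^V_h(x,\cdot)$. The total variation distance is thus at most
$$
1-\nu(\mathcal M)\le Ch+\int(1-J(x,u))\,\gamma_h(u-hV(x))\,\mathrm du.
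$$
Finally, $\gamma_h(u-hV(x))\le C\gamma_{2h}(u)$, because $|hV(x)|\le\sqrt h$.

*Part (ii).* Keeping only minimal geodesics, we have $Q(x,\mathrm dy)\ge\gamma_h(u-hV(x))e^{-K|u|^2/6}\,\mathrm dy$, where $y=\exp_xu$ and $|u|=d(x,y)$. This density is at least $ch^{-m/2}e^{-2d(x,y)^2/h}$. The claim follows from (3) and (5) with $t=h/6$.

*Part (iii).* The time-one geodesic flow $(x,u)\mapsto(y,u')$ preserves the Liouville measure $\mathrm dx\,\mathrm du$. Put $\xi'=(u'-hV(y))/\sqrt h$. By (A.2), $|\xi'|\le|\xi|+hL(1+|\xi|)$, and so $|\xi'|^2\le(1+Ch)|\xi|^2+Ch$. Therefore
$$
\int_\Omega Qf\le e^{Ch}\int_{\mathcal M}f(y)\int_{T_y\mathcal M}(2\pi h)^{-m/2}e^{-\frac{|\xi'|^2}{2(1+Ch)}}\,\mathrm du'\,\mathrm dy=e^{Ch}(1+Ch)^{m/2}\int_{\mathcal M}f.\qquad∎
$$

## Appendix B. Proof of Proposition 9

The Fisher information of the heat kernel in its base point is the quadratic form
$$
I_{s,x}(v)=\int\langle\nabla_x\log p_s(x,y),v\rangle^2\,p_s(x,y)\,\mathrm dy,\qquad v\in T_x\mathcal M.
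$$
In $\mathbb R^m$ it equals $|v|^2/s$. We measure its shortfall by
$$
a_s(x)=(m-s\operatorname{tr}I_{s,x})_+\in[0,m].
$$
This quantity is invariant under parabolic rescaling.

### B.1 From Volume to Fisher Information

**Lemma B.1.** *For $s\le1$,*
$$
\delta_s(x)\le Cs+\int_0^sP_{s-t}a_t(x)\,\frac{\mathrm dt}{2t}.
$$

*Proof.* Let $S_s(x)=\int p_s\log p_s(x,y)\,\mathrm dy+\frac m2\log(2\pi es)$. The last integrand in (10), divided by $1-\delta_s(x)$, is a probability density. The relative entropy of $p_s(x,\cdot)$ with respect to it is nonnegative. With (4), this gives
$$
S_s(x)\ge-\log(1-\delta_s(x))+\frac m2-\Big(\frac1{2s}+\frac K6\Big)(ms+Cs^2)\ge\delta_s(x)-Cs.
$$

Now fix $0<\tau<s$ and $y\in\mathcal M$. For Brownian motion $B^{\mathcal M}$ started at $x$, the process $p_{s-r}(B^{\mathcal M}_r,y)$, $r\le s-\tau$, is a bounded positive martingale. Apply Itô's formula with the function $z\log z$ and integrate in $y$, which (5) permits. The result is
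$$
S_s(x)=P_{s-\tau}S_\tau(x)+\int_\tau^sP_{s-t}\big(m-t\operatorname{tr}I_{t,\cdot}\big)(x)\,\frac{\mathrm dt}{2t}.
$$
As $\tau\to0$, we have $S_\tau\to0$ pointwise, by the short-time asymptotics of the heat kernel and (5). Moreover, $S_\tau\le\log(Cw)$, and this function grows at most linearly by (3). Fatou's lemma gives $\limsup_{\tau\to0}P_{s-\tau}S_\tau(x)\le0$, and the claim follows. ∎

### B.2 Almost Euclidean Balls

Define $\alpha$ by $1-m\alpha=1/(1+\varepsilon)$, so that $0<\alpha\le\varepsilon$. Fix $\eta$ and $r_*$ as in (S4).

**Lemma B.2.** *If $r\le r_*$ and $\vartheta(z,r)>1-\eta$, then for all $s>0$,*
$$
\int_{B(z,r/32)}a_s\le Cr^m(s/r^2)^{1-\varepsilon}.
$$

*Proof.* Rescale so that $r=8$. Since $a_s\le m$, we may assume that $\sqrt s\le1/4$. With $u$ and $\chi$ from (S4), put $f_e=\chi\langle u,e\rangle$ for $e\in\mathbb R^m$, and let
$$
\sigma_x(e)^2=P_s(f_e^2)(x)-(P_sf_e(x))^2.
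$$

*Step 1. A lower bound on the variance.* We claim that
$$
\sigma_x(e)^2\ge\Lambda:=cs^{1+\varepsilon}\qquad\text{for }x\in B(z,1/4),\ |e|=1.\tag{B.1}
$$
The ball $B(x,\sqrt s)$ has volume at least $cs^{m/2}$, and $\chi=1$ on it. Let $\ell>C_2\sigma_x(e)$, where $C_2$ is a large constant. By the lower bound in (5) and Chebyshev's inequality, the set
$$
E=\{y\in B(x,\sqrt s):|f_e(y)-P_sf_e(x)|\le\ell\}
$$
fills at least half of this ball. Put $\rho=\ell^{1/(1+\alpha)}$. If $\rho\ge\sqrt s$, then $\ell^2\ge s^{1+\varepsilon}$.

Otherwise $\ell\le\rho<\sqrt s$. A maximal $\rho$-separated subset of $E$ has at least $c(\sqrt s/\rho)^m$ points. Their images under $u$ are $\ell/2$-separated. They lie in a slab of width $2\ell$ and in a ball of radius $2\sqrt s$, so there are at most $C(\sqrt s/\ell)^{m-1}$ of them. Hence
$$
\sqrt s\le C\rho^m\ell^{1-m}\le C\ell^{1-m\alpha},
$$
that is, $\ell^2\ge cs^{1+\varepsilon}$. Letting $\ell\downarrow C_2\sigma_x(e)$ proves (B.1).

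*Step 2. The Cramér–Rao inequality.* Let $v_e=\nabla P_sf_e(x)$, and define
$$
G_x(e)=\sigma_x(e)^2-se^{-Ks}|v_e|^2.
$$
By (7), $G_x$ is a nonnegative quadratic form for every $x\in\mathcal M$. Since $v_e=\int(f_e(y)-P_sf_e(x))\nabla_xp_s(x,y)\,\mathrm dy$, the Cauchy–Schwarz inequality gives $|v_e|^4\le\sigma_x(e)^2I_{s,x}(v_e)$.

Suppose that $x\in B(z,1/4)$ and $\operatorname{tr}G_x<\Lambda$. For unit vectors $e$, (B.1) gives
$$
s|v_e|^2\ge(1-\operatorname{tr}G_x/\Lambda)\,\sigma_x(e)^2>0.
$$
Thus $e\mapsto v_e$ is a linear bijection onto $T_x\mathcal M$, and $sI_{s,x}(v_e)\ge(1-\operatorname{tr}G_x/\Lambda)|v_e|^2$. Taking traces,
$$
a_s(x)\le m\operatorname{tr}G_x/\Lambda.\tag{B.2}
$$
This inequality is trivial when $\operatorname{tr}G_x\ge\Lambda$, so it holds on all of $B(z,1/4)$.

*Step 3. Integration.* For $\zeta\ge0$, we have
$$
1-e^{-s\zeta}-se^{-Ks}\zeta e^{-s\zeta}\le s^2(\zeta^2/2+K\zeta).
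$$
For unit vectors $e$, the spectral theorem for $-\Delta$ therefore gives
$$
\int_{\mathcal M}G_x(e)\,\mathrm dx=\|f_e\|_2^2-\|P_sf_e\|_2^2-se^{-Ks}\|\nabla P_sf_e\|_2^2\le s^2\big(\tfrac12\|\Delta f_e\|_2^2+K\|\nabla f_e\|_2^2\big).
$$
The right side is at most $Cs^2$, because $u$ is harmonic and $2$-Lipschitz. Integrating (B.2) gives $\int_{B(z,1/4)}a_s\le Cs^{1-\varepsilon}$. Scaling back proves the lemma. ∎

### B.3 Covering the Remaining Points

**Lemma B.3.** *For $0<r\le R\le1$, the set $\Sigma_r=\{y\in B(x,R):\vartheta(y,r)\le1-\eta\}$ can be covered by $Cw(x)^C(R/r)^{m-2+\varepsilon}$ balls of radius $r$.*

*Proof. Step 1. One scale.* We claim that there is $c_m\ge1$, depending only on $m$, with the following property. For each $\theta\in(0,1/2)$ there is $\tau=\tau(m,K,\eta,\theta)\in(0,1)$ such that, for all $z\in\mathcal M$ and $\rho\le\tau^2$, the set
$$
F=\{y\in B(z,\rho):\ \vartheta(y,\rho)\le1-\eta,\ \ \vartheta(y,\tau\rho)\le e^\tau\vartheta(y,\rho/\tau)\}
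$$
can be covered by $c_m\theta^{2-m}$ balls of radius $\theta\rho$.

Suppose not. Take counterexamples $F_i\subset\mathcal M_i$ with $\tau_i\to0$, and rescale so that $\rho_i=1$. Along a subsequence, the manifolds converge to a space $Y=\mathbb R^k\times Y'$ as in (S1), and the sets $F_i$ converge to a nonempty compact set $F_\infty$. By (S2), $Y$ is a cone at every $y\in F_\infty$. The limit measure of $B(y,t)$ is proportional to $t^m$.

Any two distinct points $y,y'\in F_\infty$ lie on a line. Indeed, the ray from the vertex $y'$ through $y$ continues beyond $y$, and dilation about $y$ extends it to a line. Since $Y'$ contains no line, $F_\infty$ lies in a single slice $\mathbb R^k\times\{\mathrm{pt}\}$.

If $k\le m-2$, then $F_\infty$, which has diameter at most $2$, is covered by $c_m\theta^{2-m}$ balls of radius $\theta/2$. This contradicts the choice of $F_i$ for large $i$.

If $k\ge m-1$, the volume growth $t^m$ excludes $Y=\mathbb R^{m-1}$. So $Y$ contains the product of $\mathbb R^{m-1}$ with a segment, and (S3) applies. Being a cone, $Y$ is its own tangent cone at $y\in F_\infty$, and hence $Y=\mathbb R^m$. Volume convergence then gives $\vartheta(y_i,1)\to1$ for points $y_i\in F_i$ tending to $y$. This is again a contradiction, and the claim follows.

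*Step 2. Iteration.* Fix $\theta$ with $2c_m\le\theta^{-\varepsilon}$. Put $\rho_i=\theta^iR$, and let $n\ge0$ be the least integer with $\rho_n\le r$. For $y\in\Sigma_r$ and $i<n$, monotonicity gives $\vartheta(y,\rho_i)\le1-\eta$.

Call $i$ *bad for* $y$ if $\rho_i>\tau^2$ or $\vartheta(y,\tau\rho_i)>e^\tau\vartheta(y,\rho_i/\tau)$. The monotone function $\log\vartheta(y,\cdot)$ varies by at most $\log(Cw(x))$ on $(0,1]$, and the intervals $[\tau\rho_i,\rho_i/\tau]$ have bounded overlap. So each $y$ has at most $n_0=C(1+\log w(x))$ bad indices.

Sort the points of $\Sigma_r$ into at most $2^n$ classes according to their bad indices. Cover each class successively by balls of radii $\rho_0,\rho_1,\dots,\rho_n$. At a good index, Step 1 multiplies the number of balls by at most $c_m\theta^{2-m}$. At a bad index, volume doubling multiplies it by at most $C\theta^{-m}$. The total number of balls is at most
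$$
2^n(c_m\theta^{2-m})^n(C\theta^{-m})^{n_0}\le Cw(x)^C(R/r)^{m-2+\varepsilon}.\qquad∎
$$

### B.4 Completion of the Proof

We first show that, for $R\le1$ and $s>0$,
$$
\operatorname{avg}_{B(x,R)}a_s\le Cw(x)^C(s/R^2)^{1-\varepsilon}.\tag{B.3}
$$
Both (B.3) and Proposition 9 are trivial for $s>R^2$, so let $s\le R^2$. Put $r_i=2^{-i}r_*R$, and let $n\ge0$ be the least integer with $r_n\le\sqrt s$. Split $B(x,R)$ into $\Sigma_{r_n}$ and the sets
$$
E_0=B(x,R)\setminus\Sigma_{r_0},\qquad E_i=\Sigma_{r_{i-1}}\setminus\Sigma_{r_i}\quad(1\le i\le n).
$$
By Lemma B.3 and volume doubling, $E_i$ is covered by $Cw(x)^C(R/r_i)^{m-2+\varepsilon}$ balls of radius $r_i/32$ with centres in $E_i$. Lemma B.2 applies to each of these balls. On $\Sigma_{r_n}$ we use $a_s\le m$. Thus
$$
\int_{B(x,R)}a_s\le Cw(x)^CR^{m-2+\varepsilon}\Big(r_n^{2-\varepsilon}+s^{1-\varepsilon}\sum_{i\le n}r_i^\varepsilon\Big)\le Cw(x)^CR^m(s/R^2)^{1-\varepsilon}.
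$$
Dividing by $|B(x,R)|$ and using (3) gives (B.3).

By (3), (6) and (B.3), we have $P_\tau a_t(x)\le Cw(x)^C(t/\tau)^{1-\varepsilon}$ for $\tau\le2$. The lower bound in (5) and Lemma B.1 now give
$$
\operatorname{avg}_{B(x,R)}\delta_s\le CP_{R^2}\delta_s(x)\le Cs+C\int_0^sP_{R^2+s-t}\,a_t(x)\,\frac{\mathrm dt}t\le Cw(x)^C(s/R^2)^{1-\varepsilon}.\qquad∎
$$

## Appendix C. Proof of Lemma 10

Write $\bar\delta=\delta_{2h}\mathbf 1_{B(o,R+1)}$. Let $\|\cdot\|$ be the norm of $L^2(\mathcal M)$, and let $\mathcal E(\psi)=\langle\psi,(I-P_{h/3})\psi\rangle$.

**Step 1. A Hardy-type inequality.** We claim that, with $\Lambda=CW^Ch^{-2\varepsilon}\ge1$,
$$
\int\bar\delta\,\psi^2\le\Lambda\big(\mathcal E(\psi)+h\|\psi\|^2\big)\qquad(\psi\in L^2).\tag{C.1}
$$
By (6) and Proposition 9, we have $P_t\bar\delta\le\Lambda_0h/t$ on all of $\mathcal M$ for $t\le1$, where $\Lambda_0=CW^Ch^{-\varepsilon}$. Jensen's inequality and the symmetry of $P_t$ give
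$$
\int\bar\delta\,(P_tf)^2\le\Lambda_0\frac ht\|f\|^2.
$$
Let $\tau_i=2^ih/3$, and choose $l$ with $\tau_l\in(1/2,1]$. Then
$$
\psi=(I-P_{\tau_0})\psi+\sum_{i<l}P_{\tau_i}(I-P_{\tau_i})\psi+P_{\tau_l}\psi.
$$
The spectral theorem gives $\|(I-P_{\tau_i})\psi\|^2\le2^i\mathcal E(\psi)$. Using $\bar\delta\le1$ for the first term, we obtain
$$
\|\bar\delta^{1/2}\psi\|\le\big(1+l\sqrt{3\Lambda_0}\big)\mathcal E(\psi)^{1/2}+\sqrt{2\Lambda_0h}\,\|\psi\|.
$$
Since $l^2\le Ch^{-\varepsilon}$, this proves (C.1).

**Step 2. Dissipation in one step.** Let $\chi:\mathcal M\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $B$, and zero outside $B(o,R+1)$. For $f\in L^2$, put
$$
\psi=\chi\,Qf,\qquad H=\int\chi^2\big(Q(f^2)-(Qf)^2\big).
$$
Lemma 8(iii) gives
$$
\|\psi\|^2\le(1+Ch)\|f\|^2-H.\tag{C.2}
$$
By Lemma 8(ii), $Q(x,\cdot)\ge\theta P_{h/6}(x,\cdot)$ on $B(o,R+1)$, where $\theta=c/W\le1$.

The quantity $\mathcal E(\psi)=\|\psi\|^2-\|P_{h/6}\psi\|^2$ is the integral over $y$ of the variance of $\psi$ under $P_{h/6}(y,\cdot)$. A variance is at most the mean squared deviation from any constant, so
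$$
\mathcal E(\psi)\le\iint\big(\psi(x)-\chi(y)f(y)\big)^2p_{h/6}(x,y)\,\mathrm dx\,\mathrm dy.
$$
The difference in this integral equals $\chi(x)(Qf(x)-f(y))+(\chi(x)-\chi(y))f(y)$. We use the lower bound on $Q$ for the first term and (4) for the second. This gives
$$
\mathcal E(\psi)\le2H/\theta+Ch\|f\|^2.\tag{C.3}
$$

**Step 3. The Feynman–Kac operator.** Set $\beta=\theta/(8\Lambda)$ and $\mathcal Tf=e^{\beta\bar\delta}\chi\,Qf$. Since $e^{2\beta\bar\delta}\le1+4\beta\bar\delta$, inequalities (C.1)–(C.3) give
$$
\|\mathcal Tf\|^2\le\|\psi\|^2+\frac\theta2\big(\mathcal E(\psi)+h\|\psi\|^2\big)\le(1+Ch)\|f\|^2.
$$
Hence $\|\mathcal T^n\mathbf 1_B\|\le C|B|^{1/2}$ for $n\le2/h$. By Markov's inequality, the function
$$
U_n(y)=\mathbb P_y\Big(X^h_0,\dots,X^h_n\in B,\ \sum_{k<n}\delta_{2h}(X^h_k)\ge A\Big)
$$
satisfies $U_n\le e^{-\beta A}\mathcal T^n\mathbf 1_B$. Therefore
$$
\|U_n\|\le C|B|^{1/2}e^{-\beta A}.\tag{C.4}
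$$

**Step 4. Starting from a point.** We use the splitting of Nummelin (1978). While the scheme is in $B$, draw each step from $P_{h/6}$ with probability $\theta$, and from the residual kernel otherwise. Let $\sigma\ge1$ be the index of the first point drawn from $P_{h/6}$.

The event in the lemma requires $n\ge2A$. Its intersection with $\{\sigma>A\}$ has probability at most $e^{-\theta A}\le e^{-\beta A}$.

On $\{\sigma\le A\}$, the event forces $\sum_{\sigma\le k<n}\delta_{2h}(X^h_k)\ge A$. Given $\sigma$ and the earlier points, $X^h_\sigma$ has a density bounded by $CWh^{-m/2}$, by (3) and (5). The $L^2$ norm of this density is at most $(CWh^{-m/2})^{1/2}$. The Markov property, the Cauchy–Schwarz inequality and (C.4) for $U_{n-\sigma}$ complete the proof. ∎

## Appendix D. Proof of Theorem 6

Let $\mathcal M$ be the graph of
$$
f(z)=\sum_{j\ge1}2^{-j}\sqrt{\ell_j^2+|z-(j,0)|^2},\qquad z\in\mathbb R^2,
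$$
where $\ell_j\in(0,1/100]$ will be chosen. The function $f$ is smooth, convex and $1$-Lipschitz. Hence $\mathcal M$ is complete, has nonnegative curvature, and is $\sqrt2$-bi-Lipschitz to the plane. Let $o$ and $z_j$ be the points above $0$ and $(j,0)$.

The constants $c_j,C_j$ below depend on $j$, but not on the choice of the sequence $(\ell_i)$. By (5),
$$
p_t\le C/t\quad(t\le1),\qquad p_t(o,\cdot)\ge c_j\ \text{ on }B(z_j,1)\quad(1/2\le t\le1).\tag{D.1}
$$

**Step 1. A test for one step.** Divide all lengths by $\ell_j$. On $B(z_j,10)$, the Gauss curvature then lies between some $k_j>0$ and an absolute constant, and the volumes of unit balls are bounded below. So the injectivity radius on $B(z_j,2)$ exceeds an absolute constant $r\in(0,1)$ (Cheeger et al., 1982).

Fix $x\in B(z_j,2)$. After a GEM step of size $t$ from $x$, the mean of $(d(x,\cdot)\wedge r)^2$ is at least
$$
t\,\mathbb E\big[|\xi|^2\mathbf 1_{\sqrt t|\xi|<r}\big]=2t-o(t^2).
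$$

For Brownian motion from $x$, the Laplacian comparison gives $\frac12\Delta d(x,\cdot)^2\le2-k_jd(x,\cdot)^2/3$ on $B(x,r)$. The exit time $\tau$ from this ball thus satisfies $\mathbb P(\tau\le s)\le2s/r^2$. With (5), this gives $\mathbb E[d(x,X_s)^2\mathbf 1_{s<\tau}]\ge cs$ for small $s$. By Itô's formula, for small $t$,
$$
\mathbb E\big[(d(x,X_t)\wedge r)^2\big]\le\mathbb E\big[d(x,X_{t\wedge\tau})^2\big]\le2t-c_jt^2.
$$

Fix a small $s_j\le1$ for which these two bounds are strictly separated, and return to the original units with $h=s_j\ell_j^2$. There is then a constant $b_j$ such that
$$
\Psi(x,y)=\big((d(x,y)/\ell_j)\wedge r\big)^2-b_j
$$
satisfies, for all $x\in B(z_j,2\ell_j)$,
$$
\int\Psi(x,y)\,Q(x,\mathrm dy)\ge0,\qquad\int\Psi(x,y)\,P_h(x,\mathrm dy)\le-c_j.\tag{D.2}
$$
We choose $\ell_j$ so that $N=1/h$ is a large even integer.

**Step 2. A test for the path.** Let $\chi:\mathcal M\to[0,1]$ be $\ell_j^{-1}$-Lipschitz, equal to $1$ on $B(z_j,\ell_j)$, and zero outside $B(z_j,2\ell_j)$. Define
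$$
F(x_0,\dots,x_N)=\sum_{k=N/2}^{N-1}\omega_k\Psi(x_k,x_{k+1}),\qquad\omega_k=\chi(x_k)\prod_{N/2\le i<k}(1-\chi(x_i)).
$$
The weights sum to at most $1$, with equality if $\chi(x_k)=1$ for some $k\in[N/2,N)$.

Let $U$ and $U'$ count the indices $k\in[N/2,N)$ for which $X_{t_k}$ lies in $B(z_j,\ell_j)$ and in $B(z_j,3\ell_j)$, respectively. By (D.1) and the Markov property,
$$
\mathbb E[U]\ge c_j,\qquad\mathbb E[U^2]\le\mathbb E[U'^2]\le C_j\log N.
$$
Hence $\mathbb P(U\ge1)\ge c_j/\log N$. Applying (D.2) to each process separately gives
$$
\mathbb E\big[F\big((X^h_k)_k\big)\big]-\mathbb E\big[F\big((X_{t_k})_k\big)\big]\ge c_j/\log N.\tag{D.3}
$$

**Step 3. Conclusion.** Take any coupling, and let $D=1\wedge\big(\ell_j^{-1}\max_kd(X^h_k,X_{t_k})\big)$. The functional $F$ is bounded by $C_j$. As a function of the values $\chi(x_k)$, it has partial derivatives bounded by $C_j$. If $D<1$, these values can differ between the two paths only at the $U'$ indices counted above. Each value of $\Psi$ changes by at most $CD$. Therefore
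$$
\big|F\big((X^h_k)_k\big)-F\big((X_{t_k})_k\big)\big|\le C_j(1+U')D.
$$
By (D.3), the Cauchy–Schwarz inequality and $D^2\le D$, we get $\mathbb E[D]\ge c_j/\log^3N$. Since $\ell_j\ge\sqrt h$, it remains to choose an increasing sequence $N=N_j$ with $c_j\log N_j\ge1$. ∎
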